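# COMBINED PRICING AND INVENTORY CONTROL WITH LOST SALES: EXACT CONDITIONS FOR BASE STOCK LIST PRICE POLICIES

Claude

*Autonomous unpublished manuscript*

We study a single item, periodic review model with nonstationary data, in which a price and an order quantity are chosen in every period. Order costs are proportional, delivery is immediate, and the price may move in either direction but not below the next period's unit cost. Federgruen and Heching proved that a base stock list price policy is optimal when stockouts are backlogged, demand is concave in the price, and expected inventory costs are jointly convex. Their argument breaks down under lost sales. We show that, under the same concavity and convexity assumptions, the conclusion holds with lost sales whenever the price elasticity of expected sales is nondecreasing in the inventory level. Otherwise it fails for some choice of costs and price range. For smooth models we then drop the concavity and joint convexity assumptions. We give a condition on a $2\times2$ matrix that guarantees the policy structure, under lost sales or backlogging, and whose violation always yields a counterexample with at most two periods. With lost sales, additive log-concave noise and a smooth demand curve, it suffices that revenue be concave in mean demand.

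---

A firm that controls both prices and replenishments would like to follow a simple rule. When stock is low, it orders up to a base stock level and charges a list price. When stock is high, it orders nothing and offers a discount that grows with the excess. Federgruen and Heching (1999, Theorems 1 and 2) proved that this *base stock list price policy* is optimal over any finite horizon if stockouts are backlogged, demand is concave in the price, and expected inventory costs are jointly convex in price and stock.

In retailing, unmet demand is usually lost. As those authors observe in their §6, expected revenue then fails to be jointly concave even for linear demand, and the policy need not be optimal. This paper determines when the structure can be guaranteed. Under the standing assumptions of §1, we obtain the following results.

(i) For demand that is concave in the price, the theorem of Federgruen and Heching extends to lost sales if and only if the price elasticity of expected sales is nondecreasing in the inventory level (Theorem 1). No smoothness or stationarity is needed.

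(ii) For general smooth models, one matrix condition is necessary and sufficient, under lost sales or backlogging (Theorem 2). For lost sales without stockout penalties, it reduces to a condition on demand alone (Theorem 3).

(iii) For lost sales with additive log-concave noise and a smooth demand curve, concavity of revenue in mean demand suffices, whatever the convex holding and stockout costs (Theorem 4). For smooth multiplicative demand whose noise can be arbitrarily small, concavity of demand in the price is necessary (Theorem 5).

Here "necessary" means that, if the condition is violated, the policy fails to be optimal for some costs, price ranges and salvage value, in a model with at most two periods. A particular instance may still have an optimal policy of this form.

Under backlogging, the original assumptions have been relaxed by Chen and Simchi-Levi (2004), Feng et al. (2014), and Feng and Shanthikumar (2018), among others. Closest to our Theorem 2 is Bensoussan et al. (2019). They give sufficient conditions for preserving submodularity together with concavity of the *price-optimized* profit, by comparing the slope of expected sales with that of the one-period profit. We follow them in working with the price-optimized profit. Under backlogging we claim novelty only for necessity. Under lost sales, submodularity also fails in general, and we do without it.

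Early multiperiod results of Zabel (1972) and Thowsen (1975) concern special classes of demand. Chen et al. (2006), Huh and Janakiraman (2008), and Song et al. (2009) treat lost sales in stationary models; they allow fixed order costs, which we do not. For a single period, Kocabıyıkoğlu and Popescu (2011) derive monotone prices from a monotone elasticity of the stockout probability, and Salinger and Ampudia (2011) express the optimal price through the elasticity of expected sales.

The closest work on the nonstationary lost sales problem is Feng et al. (2020). They consider it unlikely that general, easily verified conditions for a tractable optimal policy can be found. They therefore *restrict* attention to prices that decrease with inventory, and establish concavity along such price paths. The second step in our proof of Theorem 1 is a version of that idea. The first step shows that, under our elasticity condition, the unrestricted optimal price is monotone in every period.

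We specify the model in §1 and treat finite horizons in §2. Section 3 evaluates the conditions for the standard demand models, and §4 covers the discounted infinite horizon. Section 5 discusses limitations. Two proofs are deferred to the Appendix.

## 1. THE BASIC MODEL

Periods are numbered backwards, $t=T,\dots,1$, and the discount factor is $\alpha\in(0,1]$. In period $t$ the firm raises its inventory from $x$ to $y\ge x$ at unit cost $c_t\ge0$ and selects a price $p$. Demand is $D_t(p)=d_t(p,\epsilon_t)$, defined on an interval $\Pi_t\subseteq[0,\infty)$, and the $\epsilon_t$ are independent. A common specification is

$$d_t(p,\epsilon)=\gamma_t(p)\epsilon+\delta_t(p).\tag{1}$$

The firm incurs an end-of-period cost $h_t(y-D_t(p))$. Let

$$\begin{aligned}\mu_t(p)&=\mathsf ED_t(p), & I_t(y,p)&=\mathsf E(y-D_t(p))^+,\\ G_t(y,p)&=\mathsf Eh_t(y-D_t(p)),\quad & S_t(y,p)&=\mathsf E\min(y,D_t(p))=y-I_t(y,p).\end{aligned}$$

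The state space $Y$, the next inventory level $x'$, and the expected quantity sold $s_t$ depend on the treatment of stockouts:

- *Backlogging:* $Y=\mathbb R$, $x'=y-D_t(p)$, and $s_t(y,p)=\mu_t(p)$.
- *Lost sales:* $Y=[0,\infty)$, $x'=(y-D_t(p))^+$, and $s_t=S_t$.

The following assumptions are in force throughout.

**Assumption 1.** *Each $d_t(\cdot,\epsilon)$ is nonnegative, continuous and nonincreasing. The mean $\mu_t$ is finite, and positive in the interior of $\Pi_t$.*

**Assumption 2.** *The function $h_t$ is convex and $G_t$ is finite on $\mathbb R\times\Pi_t$. Under lost sales, $h_t\ge h_t(0)=0$.*

**Assumption 3.** *The price is chosen from a compact interval $P_t\subseteq\Pi_t\cap[c_{t-1},\infty)$. Also, $(c_t-\alpha c_{t-1})z+h_t(z)\to\infty$ as $z\to\infty$.*

The bound $p\ge c_{t-1}$ is condition (4) of Federgruen and Heching. As in their model, revenues are received at the end of the period. Under lost sales, we call $h_t(\min(z,0))$ the *stockout penalty*, and write $G_t^-(y,p)$ for its expectation at $z=y-D_t(p)$.

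Let $\mathcal V$ be the set of continuous, concave, nonincreasing functions on $Y$. Terminal inventory has salvage value $c_0x+V_0(x)$, with $c_0\ge 0$ and $V_0\in\mathcal V$; zero salvage is a special case. Write the optimal expected profit with $t$ periods remaining as $v_t(x)=c_tx+V_t(x)$. Since $\mathsf Ex'=y-s_t(y,p)$,

$$V_t(x)=\max_{y\ge x}\{Q_t(y)-(c_t-\alpha c_{t-1})y\},\qquad Q_t(y)=\max_{p\in P_t}J_t(y,p).\tag{2}$$

Dropping the index $t$, and writing $c'=c_{t-1}$ and $V=\alpha V_{t-1}$, we have

$$J(y,p)=r(y,p)+\mathsf EV(x'),\qquad r(y,p)=\alpha(p-c')s(y,p)-G(y,p).\tag{3}$$

For $V\in\mathcal V$, the function $J$ is continuous by dominated convergence. It is concave in $y$ because $p\ge c'$.

A *base stock list price policy* specifies, for each $t$, a level $y_t^*\in Y\cup\{-\infty\}$ and a nonincreasing function $p_t(\cdot)$. It orders up to $y=\max(x,y_t^*)$ and charges $p_t(y)$. "Optimal" always means optimal from every initial inventory.

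The *data* of a period are its demand function, $h$ and $c'$. We call the period **regular** if, for every $V\in\mathcal V$ and every compact interval $P=[p_{\min},p_{\max}]\subseteq\Pi\cap[c',\infty)$,

- (R1) $Q$ is concave, and
- (R2) $J(y,\cdot)$ has a maximizer $p(y)$ that is nonincreasing in $y$.

**Lemma 1.** *If all periods are regular, then $V_t\in\mathcal V$ for all $t$, and a base stock list price policy is optimal.*

**Proof.** Suppose $V_{t-1}\in\mathcal V$. The maximand $f(y)$ in (2) is continuous and concave. By Jensen's inequality, $J_t(y,p)\le\text{const}-h_t(y-\mu_t(p))$ for $y\ge0$, so $f(y)\to-\infty$ as $y\to\infty$. Hence either $f$ has a maximizer $y_t^*$, or it is nonincreasing on $\mathbb R$ and we put $y_t^*=-\infty$. Then $V_t(x)=f(\max(x,y_t^*))$ belongs to $\mathcal V$, and (R2) supplies the price. □

Let $\Pi'$ denote the interior of $\Pi\cap[c',\infty)$.

**Lemma 2.** (a) *If $J^n(y,\cdot)\to J(y,\cdot)$ uniformly on $P$ for every $y$, then each of* (R1) *and* (R2) *passes from the $J^n$ to $J$.*

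(b) *To establish either property for all $V$ and $P$, it suffices to consider $P\subset\Pi'$ and*

$$J(y,p)=r(y,p)-\sum_{i=1}^mk_iI(y-\tau_i,p),\qquad k_i\ge0,\ \tau_i\in Y.\tag{4}$$

**Proof.** (a) The maxima converge pointwise, which preserves concavity. By Helly's selection theorem, a subsequence of the nonincreasing maximizers converges at every $y$. Its limit is a nonincreasing maximizer of $J$.

(b) Both properties hold if $P$ is a point. Otherwise, apply (a) to $J(y,\pi_n(p))$, where $\pi_n$ is the projection onto $[p_{\min}+1/n,\,p_{\max}-1/n]$. This reduces the problem to $P\subset\Pi'$.

Next, let $V^n$ interpolate $V$ at the multiples of $1/n$ in $Y\cap[-n,n]$. Extend it as a constant to the left and linearly to the right. Up to a constant, $V^n(x)=-\sum_ik_i(x-\tau_i)^+$, which gives (4). Fix $y$, and let $L$ be a Lipschitz constant of $V$ on $Y\cap(-\infty,y+1]$. For large $n$ and $z\le y$,

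$$|V^n(z)-V(z)|\le L\,[1/n+(-n-z)^+].$$

Since $\mathsf E(D(p_{\min})-y-n)^+\to0$, part (a) applies. □

**Remark 1.** A *reversal* is a pair $y_1<y_2$ in the interior of $Y$ such that every maximizer of $J(y_1,\cdot)$ is smaller than every maximizer of $J(y_2,\cdot)$. To the right of any interior level, the slopes of the concave functions $J_t(\cdot,p)$ are bounded above uniformly in $p$. A sufficiently large $c_t$ therefore makes ordering strictly suboptimal there, and it also meets the growth condition in Assumption 3. Thus, if the first period has a reversal and its order cost is large, no base stock list price policy is optimal.

## 2. THE FINITE HORIZON PROBLEM

From here on, subscripts $y$ and $p$ denote partial derivatives.

### 2.1. Concave Demand Functions

We say that expected sales have *increasing elasticity* if

$$S(y',p')\,S(y,p)\le S(y',p)\,S(y,p')\qquad\text{for all }0<y<y'\text{ and }p<p'\text{ in }\Pi.\tag{IE}$$

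In terms of $e(y,p)=-S_p(y,p)/S(y,p)\ge0$, this says that the price elasticity $p\,e(y,p)$ is nondecreasing in $y$.

**Theorem 1.** *Let $d(\cdot,\epsilon)$ be concave for every $\epsilon$.*

(a) *Suppose that $G$ is jointly convex and, under lost sales, that* (IE) *holds. Then the period is regular. If all periods satisfy these hypotheses, a base stock list price policy is optimal.*

(b) *Suppose that sales are lost and* (IE) *fails. Then there is a one-period model with this demand, a linear holding cost, a linear salvage value and no stockout penalty in which no base stock list price policy is optimal.*

Under backlogging, part (a) is the policy theorem of Federgruen and Heching. Joint convexity of $G$ is automatic if demand is linear in the price. It is also automatic under lost sales without a stockout penalty, because $h$ is then convex and nondecreasing.

**Proof.** (a) *Step 1: the price is monotone.* A convex function of $y-d(p,\epsilon)$ has increasing differences in $(y,p)$. Under backlogging, $J$ therefore has decreasing differences, and its smallest maximizer is nonincreasing in $y$. This is the argument of Federgruen and Heching.

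Under lost sales, absorb the holding cost into $V$, noting that $V-h$ belongs to $\mathcal V$. By Lemma 2, we may take $P\subset\Pi'$ and

$$J(y,p)=\alpha(p-c')S(y,p)-G^-(y,p)-\sum_ik_iI(y-\tau_i,p),\qquad k_i,\tau_i\ge0 .$$

As functions of $p$, $S$ is concave, $I$ is convex, and $G^-=G-\mathsf Eh((y-D)^+)$ is a difference of convex functions. All three are thus Lipschitz on $P$ and have right derivatives, which we use below. For $y>0$,

$$\frac{J_p(y,p)}{S(y,p)}=\alpha-\alpha(p-c')e(y,p)+\frac{-G^-_p(y,p)}{S(y,p)}-\sum_ik_i\frac{I_p(y-\tau_i,p)}{S(y,p)}.\tag{5}$$

The right side is nonincreasing in $y$, for three reasons.

- By (IE), $e$ is nondecreasing in $y$.
- The function $-G_p^-$ is nonnegative and nonincreasing in $y$, while $S$ is positive and nondecreasing.
- The $i$th ratio in the sum vanishes for $y\le\tau_i$. For $y>\tau_i$ it is the product of $e(y-\tau_i,p)$ and $S(y-\tau_i,p)/S(y,p)$. Both factors are nonnegative and nondecreasing, the second because $\log S(\cdot,p)$ is concave.

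Fix $0<y<y'$ and put $\omega(p)=S(y',p)/S(y,p)$. We have shown that $J_p(y',p)\le\omega(p)J_p(y,p)$. By (IE), the positive function $\omega$ is nonincreasing. We conclude with the interval dominance argument of Quah and Strulovici (2009).

Let $\hat p$ be the smallest maximizer at $y$, and let $p>\hat p$. By the second mean value theorem for integrals, there is a $\tilde p\in[\hat p,p]$ with

$$J(y',p)-J(y',\hat p)\le\int_{\hat p}^p\omega(u)J_p(y,u)\,du=\omega(\hat p)\,[J(y,\tilde p)-J(y,\hat p)]\le0 .$$

Hence the smallest maximizer at $y'$ is at most $\hat p$. Finally, $J(0,\cdot)$ is nondecreasing, so we may put $p(0)=p_{\max}$. This proves (R2).

*Step 2: the optimized profit is concave.* Let $V$ and $P$ be arbitrary, and let $p(\cdot)$ be a nonincreasing maximizer. Fix $y_0$, put $p_0=p(y_0)$ and $s_0=s(y_0,p_0)$, and define

$$\begin{aligned}K(y,p)&=J(y,p)-\alpha(p-p_0)[s(y,p)-s_0]\\&=\alpha(p_0-c')s(y,p)+\alpha(p-p_0)s_0-G(y,p)+\mathsf EV(x').\end{aligned}$$

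Here $s$ is jointly concave, $x'$ is jointly convex, and $V$ is concave and nonincreasing. So $K$ is jointly concave, and $\tilde Q(y)=\max_{p\in P}K(y,p)$ is concave.

By continuity of $s$, $K(y_0,p)\le K(y_0,p_0)+o(|p-p_0|)$. Concavity then implies that $p_0$ maximizes $K(y_0,\cdot)$, so $\tilde Q(y_0)=Q(y_0)$.

The function $s$ is nondecreasing in $y$ and nonincreasing in $p$. Since $p(\cdot)$ is nonincreasing, $(p(y)-p_0)[s(y,p(y))-s_0]\le0$ for every $y$. Therefore

$$Q(y)=J(y,p(y))\le K(y,p(y))\le\tilde Q(y).$$

As $y_0$ is arbitrary, $Q$ is a pointwise minimum of concave functions. This proves (R1), and Lemma 1 gives the policy.

(b) By continuity, (IE) fails for some $0<y<y'$ and two interior prices. The functions $\log S(y,\cdot)$ and $\log S(y',\cdot)$ are locally Lipschitz in the interior of $\Pi$. So there is an interior $p_0$ at which both are differentiable and $e(y',p_0)<e(y,p_0)$.

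Choose $\kappa>0$ with $\alpha/\kappa$ strictly between these two numbers. Let $h(z)=\kappa z^+$, $c_0=p_0$, $V_0=0$ and $P=[p_0,p_0+\eta]$. At the price $p_0$ we have $J_p=(\alpha-\kappa e)S$, which is negative at $y$ and positive at $y'$. For small $\eta>0$, $p_0$ is the only optimal price at $y$ and is not optimal at $y'$. This is a reversal, and Remark 1 applies. □

**Corollary 1.** *Suppose that sales are lost and that in every period demand has the form* (1), *with $\gamma>0$ and $\delta\ge0$ concave and nonincreasing. Let $\epsilon\ge0$ have a density with failure rate $\nu$. Assume that in every period*

(i) *$\nu$ is nondecreasing, or else $\delta=0$ and $z\nu(z)$ is nondecreasing; and*

(ii) *there is no stockout penalty, or else $\gamma$ and $\delta$ are affine.*

*Then a base stock list price policy is optimal.*

**Proof.** By (ii), $G$ is jointly convex. Put $\nu=0$ on the negative axis and $\nu=\infty$ above the support. The failure rate of $D(p)$ at $u>0$ is $\nu((u-\delta(p))/\gamma(p))/\gamma(p)$, which by (i) is nondecreasing in $p$. Hence $\bar F(u,p)=\Pr[D(p)>u]$ satisfies

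$$\bar F(u',p')\bar F(u,p)\le\bar F(u',p)\bar F(u,p')\qquad(u<u',\ p<p').$$

This is the monotonicity condition of Kocabıyıkoğlu and Popescu. Integrating over $u\in[0,y]$ and $u'\in[y,y']$ gives (IE). □

### 2.2. General Demand Functions

We now drop the concavity of demand and the joint convexity of $G$. Call a demand function *smooth* if, for interior prices and all real $y$, the functions $\mu$ and $I$ are twice continuously differentiable and $I_p>0$ wherever $I>0$. Call a period smooth if, in addition, $G$ is twice continuously differentiable.

Let $\mathcal K$ be the closed convex cone of positive semidefinite $2\times2$ matrices with nonnegative off-diagonal entry. Let $\nabla^2$ denote the Hessian in $(y,p)$. Where $I>0$, put

$$H=\nabla^2I/I_p .$$

**Condition (C).** *For all $y$ in the interior of $Y$, $p\in\Pi'$ and $\tau\in Y$ such that $r_p(y,p)\ge0$ and $I(y-\tau,p)>0$,*

$$M(y,p,\tau)=r_p(y,p)\,H(y-\tau,p)-\nabla^2r(y,p)\in\mathcal K .$$

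In a smooth backlogging model, the assumptions of Federgruen and Heching put $H$ and $-\nabla^2r$ in $\mathcal K$ separately. Condition (C) constrains only one combination of them, and only where $r_p\ge0$. It does not involve the value function.

**Theorem 2.** *Consider either lost sales or backlogging.*

(a) *A smooth period that satisfies* (C) *is regular. If all periods are of this kind, a base stock list price policy is optimal.*

(b) *A smooth period that violates* (C) *is not regular. For a suitable order cost, price range and concave salvage value, it is the last period of a model with $T\le2$ in which no base stock list price policy is optimal. The other period, if any, has deterministic linear demand.*

Part (b) and the next lemma are proved in the Appendix. We write $\mathrm{Id}$ for the identity matrix and $\preceq$ for the semidefinite order.

**Lemma 3.** *Let $J$ be twice continuously differentiable near $[y_1,y_2]\times P$ and concave in $y$. Suppose there is a $C>0$ such that, at every point of this rectangle where $J_p\ge0$,*

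$$\nabla^2J\preceq CJ_p\,\mathrm{Id}\qquad\text{and}\qquad J_{yp}\le CJ_p.\tag{6}$$

*Then $Q$ is concave on $[y_1,y_2]$, and the smallest maximizer of $J(y,\cdot)$ is nonincreasing there.*

**Proof of Theorem 2(a).** Take $J$ as in (4), with $P\subset\Pi'$, and let $[y_1,y_2]$ lie in the interior of $Y$. We verify (6). Put $\tau_0=0$ under lost sales, and choose $\tau_0<y_1-\mu(p_{\min})$ under backlogging. Write $I^i(y,p)=I(y-\tau_i,p)$ for $i=0,\dots,m$.

Since $I_y(y,p)=\Pr[D(p)\le y]$, we always have $I_{yp}\ge0$. A zero of $I^i$ is a minimum, so

$$I^i=0\quad\Longrightarrow\quad I^i_p=0\ \text{ and }\ \nabla^2I^i\in\mathcal K.\tag{7}$$

We claim that $\max(I_p^0,J_p)>0$ on the rectangle. Under backlogging, $I^0>0$ by the choice of $\tau_0$, so $I^0_p>0$. Under lost sales, suppose $I_p^0=0$ at $(y,p)$. Then $D(p)\ge y$ almost surely. Hence all $I^i$ vanish, $S=y$ and $S_p=0$. A lower price can only enlarge the shortage, so $G_p\le0$. Thus $J_p\ge\alpha y>0$, which proves the claim.

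By compactness, $\max(I_p^0,J_p)\ge\eta$ for some $\eta>0$. Choose $C$ so that $C\eta$ exceeds the spectral norms of $\nabla^2J$ and $\nabla^2I^0$ on the rectangle. Then (6) holds wherever $J_p\ge\eta$.

Now fix a point with $0\le J_p<\eta$, and let $k_0=J_p/I_p^0\in[0,J_p/\eta]$. At this point,

$$r_p=\sum_{i=0}^mk_iI_p^i\ge0.$$

Let $A=\{i:I^i>0\}$, which contains $0$. If $r_p>0$, put $w_i=k_iI^i_p/r_p$ for $i\in A$. If $r_p=0$, then $k_i=0$ for all $i\in A$, and we put $w_i=1/|A|$. In both cases the weights are nonnegative and sum to one, and

$$k_0\nabla^2I^0-\nabla^2J=\sum_{i\in A}w_iM(y,p,\tau_i)+\sum_{i\notin A}k_i\nabla^2I^i .$$

The right side lies in $\mathcal K$ by (C) and (7). Since $k_0\le J_p/\eta$, this gives (6).

Lemma 3 now yields (R1) and (R2) in the interior of $Y$. Under lost sales, both extend to $y=0$, because $Q$ is continuous and $p_{\max}$ is optimal at $0$. Lemmas 2 and 1 complete the proof. □

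### 2.3. A Condition on Demand Alone under Lost Sales

For interior prices $p$ and $0<x\le y$ with $I(x,p)>0$, define

$$N(x,y,p)=S(y,p)H(x,p)-B(y,p),\qquad B=\begin{pmatrix}0&S_y\\S_y&2S_p\end{pmatrix}.$$

**Theorem 3.** *Suppose that sales are lost and demand is smooth.*

(a) *The period is regular for every $c'\ge0$ and every $h$ without a stockout penalty if and only if $N(x,y,p)\in\mathcal K$ at all such points.*

(b) *In that case it is also regular with a stockout penalty, provided that $G^-$ is twice continuously differentiable and, at the same points,*

$$\nabla^2G^-(y,p)-G^-_p(y,p)H(x,p)\in\mathcal K.\tag{8}$$

**Proof.** Holding costs can be absorbed into $V$, so we may take $G=G^-$. For $y>0$ and $p\in\Pi'$, let

$$\Lambda=\alpha S-G_p>0,\qquad w=\alpha(p-c')I_p(y,p)/\Lambda\ge0.$$

Then $r_p=(1-w)\Lambda$, so $r_p\ge0$ if and only if $w\le1$. If $x=y-\tau$ satisfies $I(x,p)>0$, then also $I(y,p)>0$, and $\nabla^2r=\alpha B-w\Lambda H(y,p)-\nabla^2G$. Therefore

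$$M(y,p,\tau)=(1-w)\tilde N(x)+w\tilde N(y),$$

where

$$\tilde N(u)=\alpha N(u,y,p)+\nabla^2G(y,p)-G_p(y,p)H(u,p).$$

Sufficiency in (a), and part (b), follow from Theorem 2(a). For necessity, take $h=0$ and let $c'\uparrow p$, so that $w\to0$. By Theorem 2(b), $M\in\mathcal K$ once $w\le 1$, and $M\to\alpha N(x,y,p)$. □

## 3. ADDITIVE AND MULTIPLICATIVE MODELS

In this section demand has the form (1), with $\epsilon\ge0$, $\gamma>0$ and $\delta\ge0$. In the interior of $\Pi$, the functions $\gamma$ and $\delta$ are twice continuously differentiable, with $\gamma'\le0$, $\delta'\le0$ and $\gamma'+\delta'<0$. Let $\Phi$ be the distribution function of $\epsilon$.

Suppose that $\epsilon$ has a density $\varphi$ that is continuous on $\mathbb R$. Put $\xi=(x-\delta)/\gamma$. Then $I(x,p)>0$ exactly when $\Phi(\xi)>0$. In that case $I_p=-\Phi(\xi)d_p(p,\bar\epsilon)>0$, where $\bar\epsilon=\mathsf E[\epsilon\mid\epsilon\le\xi]$. The demand is smooth, and a second differentiation gives

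$$H(x,p)=\frac{\varphi(\xi)}{\gamma I_p}\,\mathbf u\mathbf u^\top+\frac{d_{pp}(p,\bar\epsilon)}{d_p(p,\bar\epsilon)}\,Z,\qquad \mathbf u=\begin{pmatrix}1\\-d_p(p,\xi)\end{pmatrix},\quad Z=\begin{pmatrix}0&0\\0&1\end{pmatrix}.\tag{9}$$

### 3.1. Lost Sales

Revenue $p\mu(p)$ is concave as a function of mean demand if and only if

$$\mu\mu''\le2(\mu')^2.\tag{10}$$

This is the assumption used under backlogging by Chen and Simchi-Levi (2004). It holds for linear, exponential and logit curves, and for a constant elasticity of at least one. The next theorem shows that, with additive log-concave noise, lost sales require nothing more of the demand curve.

**Theorem 4.** *Suppose that sales are lost and $D(p)=\delta(p)+\epsilon$.*

(a) *If $\Phi$ and $1-\Phi$ are log-concave and* (10) *holds, the period is regular for every $c'$ and every $h$, including any convex stockout penalty.*

(b) *If $\epsilon$ has a density that is continuous on $\mathbb R$, and the period is regular for $h=0$ and every $c'$, then* (10) *holds.*

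We use the theorem that a convolution of log-concave functions is log-concave (Prékopa 1973). In particular, every log-concave density meets the distributional requirement in (a).

**Proof.** Assume first that $\varphi$ is continuous on $\mathbb R$. Put

$$a=-\delta',\quad z=y-\delta,\quad q=1-\Phi(z),\quad \lambda=\varphi/\Phi,\quad S=S(y,p),\quad \sigma=S\lambda(\xi).$$

Then $S_y=q$ and $S_p=-a(1-q)$. By (9),

$$N=\begin{pmatrix}\sigma/a&\sigma-q\\ \sigma-q&a(\sigma+2-2q-S\delta''/a^2)\end{pmatrix},\qquad\det N=\sigma\Big(2-\frac{S\delta''}{a^2}\Big)-q^2.\tag{11}$$

For (b), fix $x$ with $\varphi(\xi)>0$ and let $y\to\infty$. Then $S\to\mu$ and $q\to0$. Theorem 3 gives $\det N\ge0$, and (10) follows in the limit.

For (a), let $U=\mu-S=\mathsf E(\epsilon-z)^+$. By (10),

$$2-S\delta''/a^2\ge 2U/(S+U)\ge0.\tag{12}$$

If $q=0$, then (11) and (12) show that $N\in\mathcal K$. Otherwise $0<q<1$, and we put $\lambda_0=\lambda(z)$. Log-concavity of $\Phi$ gives $\lambda(\xi)\ge\lambda_0$. Since the failure rate is nondecreasing,

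$$\Phi(z)\le\frac{\varphi(z)}{q}\int_0^z(1-\Phi(u))\,du\le\frac{\varphi(z)}qS.$$

Thus $\sigma\ge S\lambda_0\ge q>0$. It remains to show that $\det N\ge0$.

Log-concavity also gives $\Phi(z+u)\le(1-q)\exp(\lambda_0u)$ for $u\ge0$. Hence

$$U\lambda_0\ge\int_0^\infty[1-(1-q)\exp(u)]^+du=-\log(1-q)-q=\sum_{j\ge2}\frac{q^j}j\ge\sum_{j\ge2}\frac{q^j}{2^{j-1}}=\frac{q^2}{2-q}.$$

Combining the two bounds,

$$\frac1{S\lambda_0}+\frac1{U\lambda_0}\le\frac1q+\frac{2-q}{q^2}=\frac2{q^2}.$$

By (11) and (12), $\det N\ge2\lambda_0SU/(S+U)-q^2\ge0$. So $N\in\mathcal K$.

Next, $G^-(y,p)=g(y-\delta(p))$ for a finite, convex, nonincreasing function $g$. If $g$ is twice continuously differentiable, the matrix in (8) equals $[g''(z)-\lambda(\xi)g'(z)]\mathbf u\mathbf u^\top\in\mathcal K$. Theorem 3 then gives regularity.

Finally, we remove the smoothness requirements on $\epsilon$ and $g$. By Lemma 2(b), we may restrict $\Pi$ to a compact interval in its interior, where $\delta$ is bounded away from zero. Let $\zeta_n$ be independent of $\epsilon$, with an infinitely differentiable log-concave density supported on $[0,1/n]$. Replace $\epsilon$ by $\epsilon+\zeta_n$, and $\delta$ by $\delta-\mathsf E\zeta_n$, which is nonnegative for large $n$.

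The mean $\mu$ is unchanged, both log-concavity properties are preserved, and the new $\Phi$ and $g$ are smooth. The perturbed period is therefore regular. Demand moves by at most $1/n$, so the perturbed functions $J$ converge uniformly in $p$ for each $y$. Lemma 2(a) completes the proof. □

The multiplicative model is different: here the concavity assumption of Theorem 1 cannot be weakened.

**Theorem 5.** *Suppose that sales are lost and $D(p)=\gamma(p)\epsilon$. Let $\epsilon$ have a density that is continuous on $\mathbb R$, with $\Phi(z)>0$ for all $z>0$. The period is regular for every $c'$ and every $h$ without a stockout penalty if and only if $\gamma$ is concave and* (IE) *holds.*

**Proof.** By Theorem 1, we need only show that regularity forces $\gamma''\le0$. Put $a=-\gamma'$ and $z=y/\gamma$. The vector $(-a\xi,1)$ is orthogonal to $\mathbf u$. Evaluating the quadratic form of $N$ at this vector and using Theorem 3, we obtain

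$$-S\gamma''/a+2a\xi(1-\Phi(z))+2a\,\mathsf E[\epsilon;\epsilon\le z]\ge0\qquad(0<\xi\le z).$$

Letting $\xi\downarrow0$ gives $S\gamma''\le2a^2z\Phi(z)$. Since $S\ge\gamma z(1-\Phi(z))$, letting $z\downarrow0$ gives $\gamma''\le0$. □

### 3.2. Backlogging

Under backlogging, Condition (C) reduces to two scalar inequalities.

**Corollary 2.** *Suppose that stockouts are backlogged, demand has the form* (1), *and $\epsilon$ is as in Theorem 5. Fix $c'$ and $b\ge0$, and let $\rho(p)=[\alpha(p-c')-b]\mu(p)$. The period is regular for every convex $h$ with slopes at least $-b$ if and only if*

$$\mu\mu''\le2(\mu')^2\quad\text{and}\quad\rho'\delta''\le\rho''\delta'\qquad\text{at all }p\in\Pi'\text{ with }\rho'(p)\ge0.\tag{13}$$

**Proof.** Take $h(z)=-bz$, so that $r=\rho(p)+by$. By (9), where $\rho'\ge0$ the matrix $M$ is a nonnegative multiple of $\mathbf u\mathbf u^\top$ plus $(\rho'd_{pp}/d_p-\rho'')Z$. It lies in $\mathcal K$ exactly when

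$$\rho'd_{pp}(p,\bar\epsilon)\le\rho''d_p(p,\bar\epsilon).$$

This inequality is affine in $\bar\epsilon$, whose range has closure $[0,\mathsf E\epsilon]$. The two endpoints give (13), because $\rho'\mu''-\rho''\mu'=\alpha[\mu\mu''-2(\mu')^2]$.

Any $h$ with slopes at least $-b$ differs from $-bz$ by a convex nondecreasing function, which can be absorbed into $V$. This proves sufficiency. For necessity, take $h(z)=b\max(-z,0)$. It gives the same $r$ for $y<0$, and $y-\tau$ still ranges over $\mathbb R$. □

## 4. THE INFINITE HORIZON DISCOUNTED PROBLEM

Let all data be stationary and let $\alpha<1$. Define the profit of a policy as the upper limit of its expected discounted $n$-period profits.

**Theorem 6.** *If sales are lost and the period is regular, a stationary base stock list price policy is optimal and the optimal profit function is concave.*

**Proof.** The function $r(y,p)-(1-\alpha)cy$ is concave in $y$ and tends to $-\infty$ uniformly in $p$. It is therefore nonincreasing beyond some level $\bar y$ that does not depend on $p$. For $V_{t-1}\in\mathcal V$, the maximum in (2) may thus be restricted to $y\le\max(x,\bar y)$.

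It follows that, for every $X\ge\bar y$, recursion (2) contracts the supremum distance on $[0,X]$ by the factor $\alpha$. Start it with $c_0=c$ and $V_0=0$. By Lemma 1, the $V_n$ belong to $\mathcal V$, so they converge locally uniformly to a fixed point $V^*\in\mathcal V$. By regularity, a base stock list price rule attains the maximum for $V^*$.

Under this rule the inventory stays bounded, so iterating the fixed point equation shows that its profit is $cx+V^*(x)$. Under any policy, the $n$-period profit is at most $cx+V_n(x)$, since the latter includes a nonnegative salvage value. Now let $n\to\infty$. □

## 5. LIMITATIONS

Federgruen and Heching also obtain monotone prices when only markdowns are permitted. That result does not extend to lost sales, even for deterministic linear demand, which satisfies all hypotheses of Theorem 1(a).

To see this, let $T=2$, $\alpha=1/2$, $c_1=c_2=3$ and $P_1=P_2=[3,4]$, with zero salvage value. Let $d_2(p)=8-p$, $h_2(z)=2z^+$, $d_1(p)=100-p$ and $h_1=0$. A unit costs $3$ and brings at most $2$ in discounted revenue, so nothing is ordered. From an initial inventory $x\in[6,8]$, it is optimal to keep the first price $p$ in the last period. Total profit is then

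$$\tfrac12p(8-p)+\big(\tfrac14p-2\big)(x-8+p)=\tfrac14p(x-p)+16-2x .$$

The optimal price is $x/2$, which increases with the inventory.

Our necessity results allow arbitrary continuation values in $\mathcal V$. Weaker conditions may suffice when these are restricted, as in stationary models or when all backlogging costs are linear. In particular, Theorem 5 does not conflict with the stationary results of Song et al. (2009). We have not treated positive leadtimes, order capacities or fixed order costs.

## APPENDIX

**Proof of Lemma 3.** Let $F=\exp(-C(y+p))J_p$. By (6), both partial derivatives of $F$ are nonpositive wherever $F>0$. Hence $\max(F,0)$ is nonincreasing in each variable. The smallest maximizer of $J(y,\cdot)$ is therefore the first price at which $J_p\le0$, or $p_{\max}$ if there is none. This price is nonincreasing in $y$.

For concavity, fix $L>C^2\exp(2Cp_{\max})$ and $\theta>0$, and put

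$$J^\theta=J-\theta[\exp(2Cp)+Ly^2].$$

Where $J_p^\theta=0$, we have $J_p=2C\theta\exp(2Cp)>0$. At such a point, (6) gives

$$\nabla^2J^\theta\preceq\theta\,\mathrm{diag}\big(2C^2\exp(2Cp)-2L,\ -2C^2\exp(2Cp)\big),$$

which is negative definite. Thus $J^\theta_p(y,\cdot)$ has at most one zero, and crosses it downward. So $J^\theta(y,\cdot)$ has a unique maximizer $p^\theta(y)$, which is continuous in $y$.

Let $Q^\theta(y)=J^\theta(y,p^\theta(y))$ and fix $y_0\in(y_1,y_2)$. There are two cases.

*Case I: $J_p^\theta(y_0,p^\theta(y_0))\ne0$.* Then $p^\theta(y)$ is the same endpoint of $P$ for all $y$ near $y_0$. Since $J^\theta$ is concave in $y$, $Q^\theta$ is concave near $y_0$.

*Case II: $J_p^\theta(y_0,p^\theta(y_0))=0$.* Then $J^\theta$ is jointly concave on a small rectangle that contains $(y,p^\theta(y))$ for all $y$ near $y_0$. Maximizing over the feasible prices in that rectangle shows that $Q^\theta$ is concave near $y_0$.

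A continuous, locally concave function on an interval is concave. Letting $\theta\downarrow0$ shows that $Q$ is concave. □

**Proof of Theorem 2(b).** Suppose that, for every $J$ of the form (4) and every $P\subset\Pi'$, the function $Q$ is concave and there is no reversal. Steps 1 and 2 derive (C) from this supposition. Step 3 treats the case in which it fails.

*Step 1.* Let $J$ have the form (4), and let $J_p=0$ at a point $(y_0,p_0)$ with $y_0$ interior and $p_0\in\Pi'$. We show that, at this point,

$$J_{yp}\le0,\qquad\text{and either}\quad\nabla^2J\preceq0\quad\text{or}\quad J_{pp}>0=J_{yp}.\tag{14}$$

If $J_{yp}>0$, then $J_p(y_1,p_0)<0<J_p(y_2,p_0)$ for some nearby $y_1<y_0<y_2$. Taking $P=[p_0,p_0+\eta]$ with $\eta$ small produces a reversal. Hence $J_{yp}\le0$.

Next take $P=[p_0-\eta,p_0+\eta]$, and denote the corresponding maximum by $Q_\eta$. By Taylor's theorem, as $\eta\downarrow0$,

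$$\frac{Q_\eta(y_0+\eta u)-J-\eta uJ_y}{\eta^2}\to\psi(u)=\max_{|v|\le1}\tfrac12\big(J_{yy}u^2+2J_{yp}uv+J_{pp}v^2\big),$$

where $J$ and its derivatives are evaluated at $(y_0,p_0)$. The limit $\psi$ is concave and even. If $J_{pp}\le0$, then $\psi\le\psi(0)=0$, so $\nabla^2J\preceq0$. If $J_{pp}>0$, then

$$\psi(u)=\tfrac12J_{yy}u^2+|J_{yp}u|+\tfrac12J_{pp},$$

which is concave only if $J_{yp}=0$. This proves (14).

*Step 2.* Let $(y,p,\tau)$ be as in (C). Use a single term in (4), with $k=r_p(y,p)/I_p(y-\tau,p)$. At $(y,p)$ we then have $J_p=0$ and $\nabla^2J=-M(y,p,\tau)$. By (14), $M_{12}\ge0$, and $M\in\mathcal K$ unless $M_{22}<0$.

Suppose that $M_{22}<0$. We may assume $r_p>0$. Indeed, if $r_p=0$ then $r_{pp}>0$, and a slight increase of $p$ makes $r_p$ positive while keeping $I>0$ and $M_{22}<0$.

Let $x_0=\max\{x:I(x,p)=0\}$, so that $0\le x_0<y-\tau$. As $x\downarrow x_0$, $\log I_p(x,p)\to-\infty$. Its derivative in $x$, which is $H_{12}(x,p)$, must therefore be unbounded above on $(x_0,y-\tau]$. Hence there is a $\tau'\ge\tau$ with $I(y-\tau',p)>0$ and $M_{12}(y,p,\tau')>0$.

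For $w\in(0,1)$, use two terms in (4), located at $\tau$ and $\tau'$, with coefficients

$$k=\frac{(1-w)r_p(y,p)}{I_p(y-\tau,p)},\qquad k'=\frac{w\,r_p(y,p)}{I_p(y-\tau',p)}.$$

At $(y,p)$ we have $J_p=0$ and

$$-\nabla^2J=(1-w)M(y,p,\tau)+wM(y,p,\tau').$$

For small $w$, this gives $J_{pp}>0$ and $J_{yp}<0$, contradicting (14). Thus (C) holds.

*Step 3.* If (C) fails, some $J$ of the form (4) and some $P\subset\Pi'$ must therefore yield a reversal or a nonconcave $Q$. In either case the period is not regular. Make it period 1, with $P_1=P$, $c_0=c'$ and $\alpha V_0(x)=-\sum_ik_i(x-\tau_i)^+$. If there is a reversal, Remark 1 finishes the proof with $T=1$.

Otherwise, $Q$ is not concave on some compact interval in the interior of $Y$. Choose $c_1$ so large that no order is placed from that interval. On it, $v_1(x)=Q(x)+\alpha c_0x$ is Lipschitz and not concave. So the interval has interior points of differentiability $x_1<x_2$ with

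$$v_1'(x_1)<\beta<v_1'(x_2)$$

for some number $\beta$.

Choose $\bar p>\max(c_1,\beta)$. Add a period 2 with $h_2=0$, prices in $[\bar p-\eta,\bar p]$, and deterministic demand $d_2(p)=2\bar p-\beta-p$. With inventory $y_i=x_i+\bar p-\beta$ after ordering and price $\bar p-u$, the profit equals a constant plus

$$\alpha[\beta u-u^2+v_1(x_i-u)-v_1(x_i)]=\alpha[\beta-v_1'(x_i)]u+o(u).$$

For small $\eta$, the highest price $\bar p$ is therefore not optimal at $y_1$ and is the only optimal price at $y_2$. This is a reversal in period 2, and Remark 1 applies. □
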